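# Three Joints Suffice: Minimax Transfer Between the Joints of a Lagrangian System

Claude

*Autonomous unpublished manuscript*

***Abstract*—All torques of a Lagrangian system derive from one function, so readings at one joint carry information about the others. We determine how much. For a Lagrangian with $N$ degrees of freedom in a Matérn reproducing kernel Hilbert space of order $s$, we find in closed form the minimax rate for each torque, uniformly over the numbers of readings at all joints. We also find the exact asymptotic constant. Suppose that $k$ joints are read $M$ times and the others $m\ll M$ times. Apart from the cost of a smaller subsystem, the effective sample size is of order $\sqrt{Mm}$ for $k=1$ and $M/\log(M/m)$ for $k=2$. For $k\ge3$ it is asymptotically $M(k-2)/(N-2)$. Three well-measured joints therefore give the rate of a fully measured system. When all joints are read equally often, coupling them multiplies the effective sample size at a given joint by exactly $Ns/(s+2N-2)$, which is less than the factor $N$ suggested by counting observations.**

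***Index Terms*—Lagrangian Systems, Minimax Risk, Transfer Learning, Vector-Valued Reproducing Kernel Hilbert Space.**

## I. Introduction

THE inverse dynamics of a Lagrangian system has $N$ outputs but only one unknown function. Cheng and Huang [1] exploit this by placing the Lagrangian in a reproducing kernel Hilbert space (RKHS) $\mathcal H_L$. The torque at joint $n$ is then a projection of the Lagrangian on a subspace $\mathcal H_{T,n}$. They obtain *scalar* Lagrangian kernels, which learn each projection from its own joint, and a *vector-valued* Lagrangian kernel, which pools the joints. They note that pooling supplies $N$ times more observations, and they expect the transfer between joints to speed up convergence.

We ask what a reading at one joint is worth at another. The answer quantifies the benefit of pooling. It also tells us how many joints must be measured well when torque is expensive to measure.

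Later work has developed Lagrangian Gaussian processes [2], [3]. The experiments in [3] found that a Gaussian kernel on the whole Lagrangian generalized about as well as single-output models, so the size of the benefit is not evident. Offen [4] proves convergence rates for Lagrangians learned from motions, and Hu, Ortega and Yin [5] prove upper rates for Hamiltonian kernel regression. Both observe all components of the dynamics, and neither compares them.

In statistics, Hall and Yatchew [6] and Dai [7] show that data on partial derivatives reduce the effective dimension of a regression problem. Chai [8] and Ashton and Sollich [9] study transfer under a constant inter-task covariance. Xiang, Zhou and Yang [10] show that two samples with a known link can give a better rate than either alone, including rates governed by a geometric mean of sample sizes. Pathak, Wainwright and Xiao [11] characterize minimax risks over ellipsoids, up to constants, by a variational problem. To our knowledge, no rate or constant for transfer through the Euler–Lagrange operator has been computed. This operator has variable coefficients, and any proper subset of its rows has a large null space.

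Our proofs use the classical Helmholtz conditions [12] to move information between joints. The optimal filter and prior follow Pinsker [13], and the lower bounds use the van Trees inequality [14].

Section II derives the rate for every allocation of readings. Section III gives the exact constant and compares the scalar and vector-valued approaches. Sections IV and V discuss the scope of the results and conclude.

## II. Transfer Between Joints and Its Minimax Rate

### A. Setting

Let $N\ge2$ and $\mathbb N_N=\{1,\dots,N\}$. Write $q,v,a\in\mathbb R^N$ for positions, velocities and accelerations, and put

$$z=(q,v)\in Z=[-\tfrac12,\tfrac12]^{2N},\qquad x=(z,a)\in\mathcal X=[-\tfrac12,\tfrac12]^{3N}.$$

With $X=v\cdot\nabla_q$, the Euler–Lagrange equation reads

$$\tau_n=b_n+\sum_iG_{ni}a_i,\qquad G_{ni}=\partial_{v_n}\partial_{v_i}\mathcal L,\qquad b_n=X\partial_{v_n}\mathcal L-\partial_{q_n}\mathcal L. \tag{1}$$

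Unless stated otherwise, $\mathcal H_L=H^s(\mathbb R^{2N})$, with norm $\|(1-\Delta)^{s/2}\mathcal L\|_{L^2}$. This is the RKHS of a Matérn kernel. We assume

$$r:=s-2>N,$$

which makes torque evaluation bounded, so that the Lagrangian kernels exist. The unknown $\mathcal L$ lies in the unit ball $\mathcal B$. Adding a known nominal Lagrangian, for instance to make the inertia matrix positive definite, changes nothing below.

The states $x_i=(z_i,a_i)$ are independent and uniform on $\mathcal X$. Joint $n$ is read $M_n$ times:

$$y_{ni}=\tau_n(x_i)+\sigma\varepsilon_{ni},\qquad 1\le i\le M_n, \tag{2}$$

where $\sigma>0$ and the $\varepsilon_{ni}$ are independent standard Gaussian variables, independent of the states.

**Definition 1**

*The minimax risk at a nonempty set of joints $P\subseteq\mathbb N_N$ is*

$$\mathcal R_P(M_1,\dots,M_N)=\inf_{\hat\tau}\sup_{\mathcal L\in\mathcal B}\ \mathbb E\sum_{n\in P}\|\hat\tau_n-\tau_n\|^2_{L^2(\mathcal X)},$$

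*where the infimum is over all estimators based on (2). We write $\mathcal R_n$ if $P=\{n\}$ and $\mathcal R_{\rm all}$ if $P=\mathbb N_N$.*

Constants $C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $N,s,\sigma$ unless indicated. The sign $\sim$ means that the ratio tends to one. A set used as a subscript selects components.

Put

$$f_n=\big(b_n,\ G_{n1}/\sqrt{12},\dots,G_{nN}/\sqrt{12}\big),\qquad \alpha(a)=(1,\sqrt{12}\,a).$$

Then $\tau_n=f_n\cdot\alpha$. The entries of $\alpha$ are orthonormal, so $\|\tau_n\|_{L^2(\mathcal X)}=\|f_n\|_{L^2(Z)}$. We write $f=(f_n)_n=\mathcal D\mathcal L$. The task is to estimate $f_P$ in $\mathcal F_P=L^2(Z;\mathbb R^{N+1})^P$.

### B. The Rate for an Arbitrary Allocation

The torque at joint $j$ determines how every other torque varies with $q_j$ and $v_j$.

**Proposition 1 (Helmholtz conditions [12])**

*For $j\ne n$, let $F_{jn}=\partial_{v_n}b_j-XG_{jn}$. Then*

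$$\begin{aligned}\partial_{v_j}G_{ni}&=\partial_{v_n}G_{ji},&\partial_{v_j}b_n&=XG_{jn}-F_{jn},\\ \partial_{q_j}G_{ni}&=\partial_{q_n}G_{ji}-\partial_{v_i}F_{jn},&\partial_{q_j}b_n&=\partial_{q_n}b_j-XF_{jn}.\end{aligned}$$

*Thus $\partial_{v_j}f_n=U_{nj}f_j$ and $\partial_{q_j}f_n=U'_{nj}f_j$, where $U_{nj}$ and $U'_{nj}$ are differential operators with polynomial coefficients, of orders one and two respectively.*

*Proof:* By (1), $F_{jn}=\partial_{q_n}\partial_{v_j}\mathcal L-\partial_{q_j}\partial_{v_n}\mathcal L$. Substitution gives all four identities. They hold in $L^2(Z)$ because $s>4$. □

A *linear rule* is a tuple $A=(A_n)$ of Hilbert–Schmidt operators from $L^2(Z;\mathbb R^{N+1})$ to $\mathcal F_P$, with $A_n=0$ when $M_n=0$. Write $Af=\sum_nA_nf_n$ and

$$\operatorname{bias}(A)=\sup_{\mathcal L\in\mathcal B}\|Af-f_P\|,\qquad \operatorname{var}(A)=\sum_{n:M_n>0}\frac{\|A_n\|_{HS}^2}{M_n}.$$

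The next two propositions put standard statistical arguments in the form we need.

**Proposition 2**

*Every linear rule satisfies $\mathcal R_P\le\operatorname{bias}(A)^2+C\operatorname{var}(A)$. For each $\epsilon>0$ there is $M_0$ such that $C$ may be replaced by $\sigma^2+\epsilon$ whenever $M_n\ge M_0$ for all $n$ with $A_n\neq0$.*

*Proof:* See Appendix A. □

**Proposition 3**

*Take finitely many $\phi_j\in\mathcal H_L$, orthonormal $e_j\in\mathcal F_P$, and $t_j>0$. Let the $\vartheta_j$ be independent, with a common smooth, even, compactly supported density of variance one and finite Fisher information $\mathcal J$. Put*

$$\mathcal L_\vartheta=\sum_jt_j\vartheta_j\phi_j,\qquad g_j=\langle(\mathcal D\phi_j)_P,e_j\rangle,\qquad I_j=\sigma^{-2}\sum_nM_n\|(\mathcal D\phi_j)_n\|^2.$$

*Then*

$$\mathcal R_P\ge\sum_j\frac{g_j^2}{I_j+\mathcal Jt_j^{-2}}-C\,\mathbb E\big[\|\mathcal L_\vartheta\|_{\mathcal H_L}^2\mathbf 1\{\mathcal L_\vartheta\notin\mathcal B\}\big].$$

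*Proof:* See Appendix A. □

Let $\psi_l$, for $l=(l^q,l^v)\in\mathbb Z_{\ge0}^{2N}$, be the orthonormal cosine basis of $L^2(Z)$. Its factors are $\sqrt2\cos(\pi l_i(z_i+\frac12))$ for $l_i>0$, and $1$ for $l_i=0$. For an integer $R\ge1$, put $\rho_l=\prod_i\min(1,R/l_i)$.

**Proposition 4**

*There is an operator $K$ on $L^2(Z)$, with $\|K\|\le C$ and $\|g-Kg\|\le CR^{-r}\|g\|_{H^r(Z)}$, for which $\langle Kf_n,\psi_l\rangle\in\mathbb R^{N+1}$ has each of the following representations, valid for all $\mathcal L\in\mathcal H_L$:*

*(a) a linear function of $f_n\in L^2$, of norm at most $C\rho_l$;*

*(b) a linear function of $f_j\in L^2$, of norm at most $C\rho_lR/l_j^v$, if $j\ne n$ and $l_j^v>0$;*

*(c) a linear function of $f_j\in L^2$, of norm at most $C\rho_lR^2/l_j^q$, if $j\ne n$ and $l_j^q>0$.*

*For fixed $n,j$, the function in (b) is $\langle W_{nj}f_j,\tilde\psi_l\rangle/l_j^v$, where $\|W_{nj}\|\le CR$ and the $\tilde\psi_l$ are orthonormal.*

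*Proof:* See Appendix A. □

Choosing the least noisy representation for each coefficient gives the optimal rate.

**Theorem 1**

*Order the joints so that $M_1\ge\dots\ge M_N\ge0$. Fix $n$ with $M_n\ge1$. For $j\ge1$ put $m_j=M_{\min(j,n)}$, and define*

$$\mathcal M_i=\frac{\sqrt{m_im_{i+1}}}{1+\log(m_{i+1}/m_{i+2})}.$$

*Then, uniformly in $M_1,\dots,M_N$,*

$$\boxed{\ \mathcal R_n\asymp\max_{1\le i\le n}\mathcal M_i^{-r/(r+N-i+1)}.\ } \tag{3}$$

*Proof:* For an integer $R\ge1$, define

$$Q(l)=M_n+\sum_{j\ne n}M_j\Big[\Big(\frac{l_j^v}{R}\Big)^2+\Big(\frac{l_j^q}{R^2}\Big)^2\Big],\qquad V(R)=\sum_{l\in\{0,\dots,R\}^{2N}}\frac1{Q(l)}.$$

*Upper bound.* For each $l$, choose the representation in Proposition 4 that corresponds to the largest term of $Q(l)$. This defines a rule with $Af=Kf_n$ and $\operatorname{var}(A)\le C\sum_l\rho_l^2/Q(l)$.

Write $l=l'+(R+1)l''$ with $l'\in\{0,\dots,R\}^{2N}$. Then $Q(l)\ge Q(l')$ and $\rho_l^2\le\prod_i\min(1,1/l_i'')^2$. The last product is summable in $l''$. Proposition 2 gives

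$$\mathcal R_n\le C\big(R^{-2r}+V(R)\big). \tag{4}$$

*Lower bound.* If $\chi\in C_c^\infty$ and $g$ is a 1-periodic trigonometric polynomial of degree at most $R$ in each variable, then

$$\|\chi g\|_{H^s}\le C_\chi R^s\|g\|_{L^2(Z)}. \tag{5}$$

This follows from the Leibniz rule for integer $s$, and by interpolation otherwise.

Fix such a $\chi$ equal to one near $Z$. For $l\in\{0,\dots,R\}^{2N}$ with $l_n^v\ge R/2$, take $\phi_l=\chi\cos(2\pi l\cdot z)$. Let $e_l$ equal $\sqrt2\cos(2\pi l\cdot z)$ in the entry corresponding to $G_{nn}$, and zero elsewhere. These are orthonormal. By (1),

$$|g_l|\gtrsim R^2,\qquad \|(\mathcal D\phi_l)_j\|^2\le C\big(R^2(l_j^v)^2+(l_j^q)^2\big),$$

so $I_l\le CR^4Q(l)$.

Set $t_l^2=\theta/(R^4Q(l))$ with $0<\theta\le1$. By (5), $\|\mathcal L_\vartheta\|^2\le C\theta R^{2r}V(R)$. We can therefore keep $\mathcal L_\vartheta$ in $\mathcal B$ with $\theta\asymp\min(1,R^{-2r}/V(R))$. Since $Q$ does not depend on $l_n^v$, our indices carry at least half of $V(R)$. Proposition 3 gives

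$$\mathcal R_n\gtrsim\theta V(R)\asymp\min\big(V(R),R^{-2r}\big). \tag{6}$$

*Evaluation of $V$.* On $\{0,\dots,R\}^{2N}$ each bracket in $Q$ is at most two. Up to constants, we may therefore sum over all $j\in\mathbb N_N$ in $Q$ and replace $M_j$ by $m_j$.

We have $\sum_{l=0}^Re^{-ul^2}\asymp1+\min(R,u^{-1/2})$. Checking the four ranges separated by $u=1,R^2,R^4$ gives

$$\sum_{l,l'=0}^Re^{-u(l^2/R^2+l'^2/R^4)}\asymp1+\frac{R^2}{\sqrt{1+u}}.$$

Since $1/Q=\int_0^\infty e^{-tQ}dt$,

$$V(R)\asymp\int_0^\infty e^{-tM_n}\prod_{j=1}^N\Big(1+\frac{R^2}{\sqrt{1+tm_j}}\Big)dt.$$

The product decreases in $t$, so we may drop the exponential and integrate over $[0,1/M_n]$. Now expand the product. Among the terms with $N-i+1$ nonconstant factors, the largest uses $j=i,\dots,N$. The constant term is dominated by the term with $i=N$. Hence

$$V(R)\asymp\max_{i\le N}R^{2(N-i+1)}\int_0^{1/M_n}\prod_{j=i}^{N+2}(1+tm_j)^{-1/2}dt.$$

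Here we have appended two factors that are comparable to one.

Split the integral at $1/m_{i+1}$ and $1/m_{i+2}$, and multiply it by $\sqrt{m_im_{i+1}}$. The first piece is comparable to $1$. The second is comparable to $\log(m_{i+1}/m_{i+2})$. The third is at most

$$m_{i+2}^{-1/2}\int_{1/m_{i+2}}^\infty t^{-3/2}dt=2.$$

The integral is thus comparable to $1/\mathcal M_i$. As $\mathcal M_i=M_n$ for $i\ge n$,

$$V(R)\asymp\max_{i\le n}R^{2(N-i+1)}/\mathcal M_i.$$

Finally, $\mathcal M_i\ge m_{i+2}\ge1$. Let $R_*\ge1$ be the largest number satisfying

$$R_*^{2(r+N-i+1)}\le\mathcal M_i\qquad(1\le i\le n). \tag{7}$$

For $R=\lceil R_*\rceil$ we have $V(R)\asymp R^{-2r}$. Then (4) and (6) give (3). □

The assumption $M_n\ge1$ is needed. Lagrangians equal to $\pm cq_n$ on $Z$ produce the same torques at all joints except $n$.

### C. Interpretation: One, Two and Three Joints

**Corollary 1**

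*Suppose that $k$ joints are read $M$ times and the others $m$ times, where $1\le k<N$ and $1\le m\le M$. Then*

$$\mathcal R_{\rm all}\asymp\mathcal M^{-\frac r{r+N}}+m^{-\frac r{r+N-k}},\qquad \mathcal M=\begin{cases}\sqrt{Mm},&k=1,\\ M/(1+\log(M/m)),&k=2,\\ M,&k\ge3.\end{cases} \tag{8}$$

*Proof:* We have $\max_n\mathcal R_n\le\mathcal R_{\rm all}\le\sum_n\mathcal R_n$, and $\mathcal R_n\asymp M^{-r/(r+N)}$ for $n\le k$. For $n>k$, the indices $i=1$ and $i=k+1$ give the two terms of (8).

These two constraints in (7) imply the others up to constants. This is immediate for $i\le k-2$ and $i>k+1$. For $i=k\ge2$, take their geometric mean and use $\mathcal M_k=\sqrt{Mm}$. For $i=k-1\ge2$, use weights $2/3$ and $1/3$, together with $\mathcal M_{k-1}\ge\frac13M^{2/3}m^{1/3}$. □

The second term of (8) is the cost of learning a Lagrangian that involves only the other $N-k$ joints. The well-measured joints cannot see it, but it has fewer variables and needs fewer readings.

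The first term has a geometric explanation. To leading order, a ripple $\cos(\xi\cdot q+\eta\cdot v)$ in the Lagrangian produces a torque vector parallel to $\eta$. Recovering that vector from its components in a set $S$ multiplies the noise variance by $|\eta|^2/|\eta_S|^2$. For a proper subset $S$, the average of this factor over directions is finite exactly when $|S|\ge3$. The same singular integral underlies Pólya's theorem on the transience of random walks.

In particular, if $m=o(M)$, then one or two well-measured joints never attain the rate $M^{-r/(r+N)}$. Three attain it as soon as $m\gtrsim M^{1-3/(r+N)}$.

## III. Application to Scalar and Vector-Valued Lagrangian Kernels

### A. The Exact Risk

Put $\gamma=2N/r\in(0,2)$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$. For nonzero $w\in[0,\infty)^N$, define

$$\Lambda_P(w)=\mathbb E\,\frac{|\omega_P|^{2+\gamma}}{\sum_nw_n\omega_n^2}.$$

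Writing $\zeta=(\xi,\eta)\in\mathbb R^{2N}$, also define the positive finite constant

$$\Gamma=(2\pi)^{-2N}\operatorname{vol}\Big\{(z,\zeta)\in Z\times\mathbb R^{2N}:\ |\zeta|^{2s}\le|\eta|^2\big((v\cdot\xi)^2+\tfrac1{12}|\eta|^2\big)\Big\}.$$

**Theorem 2**

*Let $M\to\infty$ and $M_n/M\to w_n$, with $w\ne0$. Put $S=\{n:w_n>0\}$ and $k=|S|$. Assume one of the following:*

1. *$P\subseteq S$;*
2. *$k\ge3$, and $M_n/M^{1-k/(r+N)}\to\infty$ for every $n\in P$.*

*Then*

$$\boxed{\ \mathcal R_P\sim\Big(1+\frac rN\Big)\left[\frac{\gamma\,\Gamma\,\sigma^2\,\Lambda_P(w)}{(\gamma+1)(\gamma+2)\,M}\right]^{r/(r+N)}.\ } \tag{9}$$

*Proof:* See Appendix B. □

The allocation enters (9) only through $M/\Lambda_P(w)$. Ratios of $\Lambda_P$ are therefore exact exchange rates between allocations.

### B. What Pooling Is Worth

The best possible method that treats joint 1 separately, with any scalar kernel or otherwise, has risk $\mathcal R_1(M,0,\dots,0)$. The best pooled method has risk $\mathcal R_1(M,\dots,M)$. Sample sizes below are rounded to integers.

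**Corollary 2**

*As $M\to\infty$, the following hold.*

1. *Pooling multiplies the effective sample size at a joint by $Ns/(s+2N-2)$:*
$$\mathcal R_1(M,\dots,M)\sim\mathcal R_1\Big(\frac{Ns}{s+2N-2}M,0,\dots,0\Big).$$
*This factor lies strictly between $(N+2)/3$ and $N$.*

2. *If $3\le k<N$ and $M^{1-k/(r+N)}\ll m\ll M$, then*
$$\mathcal R_{\rm all}(\underbrace{M,\dots,M}_{k},m,\dots,m)\sim\mathcal R_{\rm all}\Big(\frac{k-2}{N-2}M,\dots,\frac{k-2}{N-2}M\Big).$$

3. *Even when only joint 1 matters, spending all readings on it is suboptimal. For every sufficiently small fixed $t>0$,*
$$\lim_{M\to\infty}\frac{\mathcal R_1((1-t)M,tM,0,\dots,0)}{\mathcal R_1(M,0,\dots,0)}<1.$$

*Proof:* The variable $|\omega_S|^2$ has the beta distribution with parameters $k/2$ and $(N-k)/2$. Hence

$$\frac{\mathbb E|\omega_1|^\gamma}{\mathbb E|\omega_1|^{2+\gamma}}=\frac{N+\gamma}{1+\gamma}=\frac{Ns}{s+2N-2},\qquad \mathbb E|\omega_S|^{-2}=\frac{N-2}{k-2}.$$

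Together with $0<\gamma<2$, these prove parts 1 and 2.

For part 3, homogeneity lets us replace $\omega$ by a standard Gaussian vector $g$, up to a factor independent of $t$. The integrand $|g_1|^{2+\gamma}/((1-t)g_1^2+tg_2^2)$ is convex in $t$. By monotone convergence, its expectation has right derivative

$$\mathbb E|g_1|^\gamma-\mathbb E|g_1|^{\gamma-2}$$

at zero. This is $-\infty$ if $\gamma\le1$. If $1<\gamma<2$, it equals $(\gamma-2)\mathbb E|g_1|^{\gamma-2}<0$. □

The factor in part 1 tends to $N$ as $s\to\infty$. For a Gaussian kernel, the type used in [1], counting observations gives the right answer.

**Proposition 5**

*If $\mathcal H_L$ is instead the RKHS of $e^{-|z-z'|^2/2}$, then*

$$\mathcal R_1(M,\dots,M)\sim\mathcal R_1(NM,0,\dots,0)\sim\frac{\sigma^2}{(2N)!\,NM}\Big(\frac{\log M}{\log\log M}\Big)^{2N}.$$

*Proof:* See Appendix C. □

## IV. Discussions

With equal sampling, pooling improves the constant but leaves the exponent unchanged. For six joints and the Matérn-5/2 kernel ($s=8.5$), it is worth a factor of about $2.76$ in sample size at each joint. This is the benefit to weigh against the higher computational cost of the vector-valued kernel described in [1].

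With unequal sampling, pooling changes the exponent. In the same example, read three joints $M$ times and the other three $m$ times, with $M^{0.76}\ll m\ll M$. This is asymptotically as good as reading all six joints $M/4$ times. A method that treats the joints separately is limited to $m$ readings at three of them.

These are worst-case results over a full RKHS ball. They assume independent uniform states and no friction, and the estimators use the smoothness and noise level. Rigid-body Lagrangians form a much smaller class and may behave differently. We have not shown that the ridge estimator of [1] attains (3), and we have not measured how quickly the asymptotics set in.

## V. Conclusion

For Lagrangians in a Matérn space, we have determined the minimax rate at every joint under every allocation of torque readings. We have also determined the exact constant in the cases covered by Theorem 2. With a vanishing fraction of readings elsewhere, three well-measured joints can give the rate of a fully measured system, and two cannot.

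## Appendix A

*Proof of Proposition 2:* Write $A_ng=\int_ZA_n(z)g(z)\,dz$. Orthonormality of the entries of $\alpha$ gives $\mathbb E\|A_n(z)\alpha(a)\|^2=\|A_n\|_{HS}^2$. For bounded pilot functions $f_n^0$, put $\tau_n^0=f_n^0\cdot\alpha$ and

$$\hat f=Af^0+\sum_{n:A_n\ne0}\frac1{M_n}\sum_{i\le M_n}\big(y_{ni}-\tau_n^0(x_i)\big)A_n(z_i)\alpha(a_i).$$

The mean of $\hat f$ is $Af$. The measurement noise contributes $\sigma^2\operatorname{var}(A)$ to its variance. By independence in $i$ and Cauchy–Schwarz in $n$, the random states contribute at most $N\Delta^2\operatorname{var}(A)$, where

$$\Delta=\max_{n:A_n\ne0}\|\tau_n-\tau_n^0\|_\infty.$$

Taking $f^0=0$ proves the first claim.

The set $\{f_n:\mathcal L\in\mathcal B\}$ is convex and compact in the uniform norm. Apply the first claim with a finite-rank projection to the first $i_0$ readings of joint $n$, and project the result onto this set in $L^2$. This gives pilots whose $L^2$ risk tends to zero uniformly as $i_0\to\infty$. By compactness, small $L^2$ distance on this set implies small uniform distance. Hence $\sup_{\mathcal B}\mathbb E\Delta^2\to0$. Fix $i_0$ large and form $\hat f$ from the remaining readings. The second claim follows because $M_n/(M_n-i_0)\to1$. □

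*Proof of Proposition 3:* Projecting an estimator onto the bounded closed convex set $(\mathcal D\mathcal B)_P$ does not increase its risk on $\mathcal B$. After projection, its loss at any $\mathcal L\notin\mathcal B$ is at most $C\|\mathcal L\|^2$. It remains to bound the Bayes risk under $\mathcal L_\vartheta$.

By Bessel's inequality, this risk is at least the sum of the risks for the scalars $\langle f_P,e_j\rangle$. Condition on all $\vartheta_i$ with $i\ne j$. The $j$th scalar is then affine in $t_j\vartheta_j$, with slope $g_j$. The data have Fisher information $I_j$ about this parameter, and its prior has information $\mathcal Jt_j^{-2}$. The van Trees inequality [14] bounds the Bayes risk below by the squared slope divided by the sum of these informations. □

*Proof of Proposition 4:* We use classical finite-difference smoothing. Fix $\kappa\in C_c^\infty(-\frac12,\frac12)$ with integral one, and an integer $J>r$. Define

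$$K_tg(z)=\int_Z\prod_i\kappa(y_i)\,g\big((1-t)z+ty\big)dy,\qquad K=\sum_{i=1}^J(-1)^{i+1}\binom JiK_{i/(2JR)}.$$

For $t\le\frac12$, the map $z\mapsto(1-t)z+ty$ sends $Z$ into itself and has Jacobian at least $2^{-2N}$. Thus $\|K\|\le C$.

Moreover, $g-Kg$ is an average of $J$th differences, with step $1/(2JR)$, of $t\mapsto g((1-t)z+ty)$. Writing these as integrals of $J$th derivatives gives $\|g-Kg\|\le CR^{-J}\|g\|_{H^J(Z)}$. Interpolation gives the bound for $H^r(Z)$.

Each $K_t$ is a tensor power of a one-dimensional operator $k_t$ with kernel $t^{-1}\kappa((u'-(1-t)u)/t)$. This kernel vanishes near $u'=\pm\frac12$. Let $t\asymp1/R$, let $p$ be a fixed polynomial, and put $F=k_t(p\,g^{(\mu)})$ with $\mu\le2$. Integration by parts produces no boundary terms, and Schur's test gives

$$\|F\|\le CR^\mu\|g\|,\qquad\|F'\|\le CR^{\mu+1}\|g\|.$$

For $l\ge1$, the $l$th sine or cosine coefficient of $F$ is at most $C\|F\|_{H^1}/l$. It is also at most $\|F\|$, so it is at most

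$$CR^\mu\min(1,R/l)\|g\|.$$

Norms of tensor products of functionals multiply, which proves (a).

For (b), let $\tilde\psi_l$ be $\psi_l$ with its cosine in $v_j$ replaced by the corresponding sine. That sine vanishes at both endpoints. Since $\partial_{v_j}K_t=(1-t)K_t\partial_{v_j}$, Proposition 1 gives

$$\langle K_tf_n,\psi_l\rangle=-\frac{1-t}{\pi l_j^v}\langle K_tU_{nj}f_j,\tilde\psi_l\rangle.$$

Each entry of $K_tU_{nj}$ is a finite sum of tensor products of the operators just estimated, of total order at most one. This proves (b) and the final assertion. The same argument with $q_j$ and $U'_{nj}$ proves (c). □

## Appendix B

We prove Theorem 2. The principal symbol of $\mathcal D$ is $d=(d_n)_n$, where

$$d_n(z,\zeta)=-\eta_n\big(v\cdot\xi,\ \eta/\sqrt{12}\big)\in\mathbb R^{N+1}.$$

Define

$$\iota=\sum_nw_n|d_n|^2,\qquad \nu=\frac{|d_P|^2}{\iota}=\frac{|\eta_P|^2}{\sum_nw_n\eta_n^2},\qquad u=\frac{|\zeta|^s}{|d_P|}.$$

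Under either hypothesis, $\Lambda_P(w)$ is finite. Define $h>0$ by setting $h^{2r+2N}$ equal to the bracket in (9). We must show that $\mathcal R_P\sim(1+r/N)h^{2r}$. Note that $h^{-2N}/M\asymp h^{2r}$. Constants in this appendix may depend on $w$ and on auxiliary choices already fixed.

On $Z\times\mathbb R^{2N}$, consider the measure

$$d\mathfrak m=\sigma^2M^{-1}h^{-2r}(2\pi h)^{-2N}\nu\,dz\,d\zeta,$$

which does not depend on $M$. Write $\eta=|\eta|\omega$. The function $u|\omega_P|$ is independent of $\omega$ and homogeneous of degree $r$ in $\zeta$. Polar coordinates therefore give

$$(2\pi)^{-2N}\int_{u\le t}\nu\,dz\,d\zeta=\Gamma\Lambda_P(w)t^\gamma.$$

Thus $\mathfrak m\{u\le t\}=\gamma^{-1}(\gamma+1)(\gamma+2)t^\gamma$, and

$$\int u(1-u)_+d\mathfrak m=1,\qquad\int(1-u)_+^2d\mathfrak m=\frac rN,\qquad\int(1-u)_+d\mathfrak m=1+\frac rN. \tag{B.1}$$

Fix a small $\epsilon>0$.

### Upper bound

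We apply Pinsker's filter on a compact part of phase space and the rule from Section II on the remainder.

*Step 1: A preliminary rule.* Take $R=\lceil C_\epsilon/h\rceil$ so that $\|Kf_P-f_P\|\le\epsilon h^r$ on $\mathcal B$. Define a rule $A^0$ with $A^0f=Kf_P$ as follows.

For $n\in P\cap S$, use representation (a). For $n\in P\setminus S$, use (b) if $l_S^v\ne0$, use (c) if $l_S^v=0$ and $l_S^q\ne0$, and use (a) otherwise. In (b) and (c), choose $j\in S$ with the largest relevant coordinate of $l$.

Let $\Omega_\delta=\{\zeta:|\eta_S|\ge\delta,\ |\zeta|\le1/\delta\}$. Call $l$ *regular* if $\pi hl\in\Omega_\delta$. Split $A^0=A^{\rm reg}+A^{\rm irr}$ according to the output index $l$.

For $n\in P\setminus S$ we have $k\ge3$. The following lattice sums over $\mathbb Z_{\ge0}^k$ then satisfy

$$\sum_{0<|l|\le T}|l|^{-2}\le CT^{k-2},\qquad\sum_{l\ne0}\rho_l^2|l|^{-2}\le CR^{k-2}. \tag{B.2}$$

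Each unrestricted coordinate contributes a factor $\sum_l\min(1,R/l)^2\le CR$. The indices with $l_S^v=0$ therefore contribute at most

$$C\Big(\frac{R^{2N-k+2}}M+\frac{R^{2N-2k}}{M_n}\Big)=o(h^{2r})$$

to the variance, by the second hypothesis.

Every other irregular index contributes at most $C\rho_l^2/M$ if $n\in S$, and at most $C\rho_l^2R^2/(M|l_S^v|^2)$ if $n\notin S$. Take $h<\delta$. The indices with $|l_S^v|<\delta/(\pi h)$ contribute at most $C\delta h^{2r}$, by counting or by (B.2).

An index with $|l|>1/(\pi\delta h)$ has a coordinate exceeding $T=1/(\pi\delta h\sqrt{2N})$, and

$$\sum_{l>T}(R/l)^2\le C\delta R.$$

If that coordinate belongs to $l_S^v$, then $R/|l_S^v|\le1$ for small $\delta$. Otherwise (B.2) applies to $l_S^v$ when $n\notin S$. These indices also contribute at most $C\delta h^{2r}$.

The constants here do not depend on $\delta$. Fix $\delta$ so that, for all small $h$,

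$$\operatorname{var}(A^{\rm irr})\le\epsilon^2h^{2r}. \tag{B.3}$$

The rule $A^{\rm reg}$ reads only joints in $S$. Its operator norm is bounded independently of $h$, by the last assertion of Proposition 4, because the chosen $l_j^v$ is at least $\delta/(\pi h\sqrt k)$.

*Step 2: Localization.* For $\Phi\in C_c^\infty(\operatorname{int}Z\times\mathbb R^{2N})$, put

$$\operatorname{Op}(\Phi)g(z)=(2\pi h)^{-2N}\iint e^{i(z-z')\cdot\zeta/h}\Phi(z,\zeta)g(z')\,d\zeta\,dz'.$$

We use three standard facts [15, Ch. 4].

- (F1) $\|\operatorname{Op}(\Phi)\|_{HS}^2=(2\pi h)^{-2N}\iint|\Phi|^2$.
- (F2) For $z'\notin Z$, the kernel is $O(h^J(1+|z'|)^{-J})$ for every $J$.
- (F3) For column-vector $\Phi$, $\|\operatorname{Op}(\Phi)\|\le\sup|\Phi|+o(1)$. The norms are uniformly bounded for $\Phi$ in a bounded subset of $C_c^\infty$.

The first is Plancherel's theorem, and the second follows by integration by parts. The third follows from $L^2$ boundedness, the composition formula and Gårding's inequality.

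Choose cutoffs $\chi\in C_c^\infty(\operatorname{int}Z)$ and $\beta_0\in C_c^\infty(\{\eta_S\ne0\})$, with values in $[0,1]$ and $\beta_0=1$ on $\Omega_\delta$. Put $\beta=\chi(z)\beta_0(\zeta)$. The operator $B=\operatorname{Op}(\beta)\mathbf 1_Z$ is a contraction.

A regular $\psi_l$ is a combination of plane waves with frequencies in $\Omega_\delta/h$. By (F2), $B\psi_l=\chi\psi_l+o(1)$ uniformly in $l$. There are $O(h^{-2N})$ regular indices, and $|\psi_l|\le2^N$. Since $A^{\rm reg}$ has bounded norm and range spanned by these functions,

$$\operatorname{var}((I-B)A^{\rm reg})\le C\big(\|1-\chi\|_{L^2(Z)}^2+o(1)\big)h^{2r},$$

with $C$ independent of $\chi$. Fix $\chi$ so that this is at most $\epsilon^2h^{2r}$ for small $h$. As $\operatorname{var}^{1/2}$ is a seminorm, (B.3) gives

$$\operatorname{var}((I-B)A^0)^{1/2}\le3\epsilon h^r. \tag{B.4}$$

*Step 3: The filter.* By (B.1), we can choose a smooth $\lambda$ with $(1-u)_+\le\lambda\le1$ on the support of $\beta$ and

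$$\int\beta^2\lambda^2d\mathfrak m\le r/N+\epsilon.$$

Define matrices $\Pi_n=w_nd_Pd_n^T/\iota$. In Frobenius norm they satisfy

$$\sum_n\Pi_nd_n=d_P,\qquad\sum_{n\in S}|\Pi_n|^2/w_n=\nu.$$

Set $A_n^1=\operatorname{Op}(\beta\lambda\Pi_n)\mathbf 1_Z$ and $A=A^1+(I-B)A^0$. Taking the real part of $A$ increases neither bias nor variance. By (F1) and (B.4),

$$\sigma^2\operatorname{var}(A)\le\big(r/N+O(\epsilon)+o(1)\big)h^{2r}.$$

For the bias, write

$$Af-f_P=(A^1f-Bf_P)+(I-B)(Kf_P-f_P).$$

The second term has norm at most $2\epsilon h^r$. In the first, (F2) lets us remove $\mathbf 1_Z$ at a cost $O(h^J)$ for every $J$, since $(1+|z|)^{-1}f$ is bounded in $L^2(\mathbb R^{2N})$.

The identity $\operatorname{Op}(\Phi)v_j=\operatorname{Op}(v_j\Phi-ih\partial_{\eta_j}\Phi)$ shows that

$$\operatorname{Op}(\Phi)h^2\mathcal D=\operatorname{Op}(\Phi d+h\Phi_1),$$

with $\Phi_1$ smooth and supported in the support of $\Phi$. Write $\mathcal L=h^s(h^2-h^2\Delta)^{-s/2}g$, where $\|g\|_{L^2}\le1$. Since $\zeta$ stays away from zero on the support of $\beta$,

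$$A^1f-Bf_P=h^r\operatorname{Op}\big(\beta(\lambda-1)d_P|\zeta|^{-s}\big)g+O(h^{r+1}).$$

This symbol has modulus at most one, because $1-\lambda\le u$. By (F3), $\operatorname{bias}(A)\le(1+2\epsilon+o(1))h^r$.

The rule reads only joints in $S\cup P$, whose sample sizes tend to infinity. Proposition 2 and $\epsilon\to0$ now give $\limsup h^{-2r}\mathcal R_P\le1+r/N$.

### Lower bound

Choose $\delta$ so that $\Omega=\Omega_\delta\cap\{|\eta_P|\ge\delta\}$ satisfies

$$\int_{Z\times\Omega}(1-u)_+d\mathfrak m\ge1+r/N-\epsilon.$$

On $Z\times\Omega$, the functions $|d_P|,\iota,u$ are continuous and bounded away from zero.

Partition $Z$ into cubes $Y$ of side $\ell$, with centres $z_Y$. Take cutoffs $\chi_Y\in C_c^\infty(\operatorname{int}Y)$ with values in $[0,1]$ and average at least $1-\epsilon$ on $Y$.

An index $j$ consists of a cube $Y$, one representative of a pair $\pm\zeta\in\Omega\cap(2\pi h/\ell)\mathbb Z^{2N}$, and a choice of cosine or sine. Let $\iota_j,u_j,d_{P,j}$ denote values at $(z_Y,\zeta)$, and keep only the indices with $u_j<1$. Put

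$$T_j(z)=\sqrt2\,\ell^{-N}\cos(\zeta\cdot z/h)\quad\text{or}\quad\sqrt2\,\ell^{-N}\sin(\zeta\cdot z/h),$$

$$\phi_j=\chi_YT_j,\qquad e_j=\mathbf 1_YT_j\,d_{P,j}/|d_{P,j}|.$$

The $e_j$ are orthonormal. Uniformly in $j$, we have $h^2\mathcal D\phi_j=d(z,\zeta)\phi_j+O(h)$. Also, the Fourier transform of $\phi_j$ is a combination of translates of $\hat\chi_Y$ to $\pm\zeta/h$. For $\ell$ fixed small enough, and then $h$ small, it follows that

$$g_j^2\ge(1-3\epsilon)\frac{|d_{P,j}|^2}{h^4},\qquad I_j\le(1+\epsilon)\frac{M\iota_j}{\sigma^2h^4},\qquad\|\phi_j\|_{H^s}^2\le(1+\epsilon)\frac{|\zeta|^{2s}}{h^{2s}}.$$

In Proposition 3, choose a density with $\mathcal J\le1+\epsilon$, by smoothly truncating and rescaling a Gaussian. Take

$$t_j^2=(1-2\epsilon)\frac{\sigma^2h^4}{M\iota_j}\,\frac{1-u_j}{u_j}.$$

Sums over $j$ are Riemann sums with cell volume $(2\pi h)^{2N}$. Using (B.1), and decreasing $\ell$ if necessary, we obtain for small $h$

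$$\sum_jt_j^2\|\phi_j\|_{H^s}^2\le1-\frac\epsilon2,\qquad\sum_j\frac{g_j^2}{I_j+\mathcal Jt_j^{-2}}\ge\Big(1+\frac rN-O(\epsilon)\Big)h^{2r}.$$

It remains to bound the subtracted term in Proposition 3. Let $H$ be the Gram matrix of the $t_j\phi_j$ in $H^s$, so that $\|\mathcal L_\vartheta\|^2=\vartheta^TH\vartheta$. Applying (5) cube by cube gives

$$\|H\|\le Ch^{-2s}\max_jt_j^2\le Ch^{2N}.$$

Also $\operatorname{tr}H\le1-\epsilon/2$, so $\|H\|_{HS}^2\le Ch^{2N}$. The Hanson–Wright inequality [16] yields

$$\mathbb P\big(\vartheta^TH\vartheta>\operatorname{tr}H+\tfrac\epsilon2\big)\le2\exp\Big(-c\min\Big\{\frac{\epsilon^2}{\|H\|_{HS}^2},\frac\epsilon{\|H\|}\Big\}\Big)\le2e^{-c'h^{-2N}}.$$

There are $O(h^{-2N})$ indices and the $\vartheta_j$ are bounded, so $\|\mathcal L_\vartheta\|$ is bounded. The subtracted term is therefore $o(h^{2r})$. Letting $\epsilon\to0$ completes the proof. □

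## Appendix C

*Proof of Proposition 5:* The Gaussian RKHS consists of the functions $\mathcal L=e^{-|z|^2/2}F$, where $F=\sum_\mu F_\mu z^\mu$ and

$$\|\mathcal L\|^2=\|F\|_*^2:=\sum_\mu\mu!F_\mu^2<\infty;$$

see [17]. Its unit ball is compact in $C^2(Z)$, so Propositions 2 and 3 apply. Let $E_D$ be the subspace on which $\deg F\le D$, for $D\ge1$. Then $\dim E_D\sim D^{2N}/(2N)!$.

If $\mathcal L\perp E_D$, Cauchy–Schwarz and Cauchy's estimates on the unit polydisc give

$$\|\mathcal D\mathcal L\|^2\le C^D\|\mathcal L\|^2/D!. \tag{C.1}$$

If $\mathcal L\in E_D$, we claim that

$$\|\mathcal L\|^2\le C^DD!\,\|(\mathcal D\mathcal L)_1\|^2. \tag{C.2}$$

Differentiation of $\mathcal L$ in $v_1$ acts on $F$ as $\partial_{v_1}-v_1$. In the inner product $\langle\cdot,\cdot\rangle_*$, multiplication by $v_1$ is adjoint to $\partial_{v_1}$. Therefore

$$\|F\|_*^2=\big\langle(v_1-\partial_{v_1})F,(v_1+\partial_{v_1})F\big\rangle_*\le2\sqrt{D+1}\,\|(v_1-\partial_{v_1})F\|_*\|F\|_*.$$

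Applying this twice gives $\|F\|_*\le4(D+2)\|\tilde F\|_*$, where $G_{11}=e^{-|z|^2/2}\tilde F$ and $\deg\tilde F\le D+2$. The coefficients of Legendre polynomials grow at most exponentially with the degree. Hence

$$\|\tilde F\|_*^2\le C^D(D+2)!\,\|\tilde F\|_{L^2(Z)}^2,$$

which proves (C.2).

Let $P=\{1\}$ or $P=\mathbb N_N$. Read each joint in $P$ exactly $M$ times, and read no others. Put

$$D_\pm=\lfloor(1\pm\epsilon)\log M/\log\log M\rfloor.$$

Then $D_\pm!=M^{1\pm\epsilon+o(1)}$ and $C^{D_\pm}=M^{o(1)}$.

The orthogonal projection $A$ onto $(\mathcal DE_{D_+})_P$ has squared bias $o(1/M)$ by (C.1), and $\operatorname{var}(A)=\dim E_{D_+}/M$.

For the lower bound, choose a basis $\phi_j$ of $E_{D_-}$ for which the $e_j=(\mathcal D\phi_j)_P$ are orthonormal, and take $t_j^2=(\log M)/M$. Then $g_j=1$ and $I_j=M/\sigma^2$. By (C.2), $\mathcal L_\vartheta\in\mathcal B$ for large $M$. Propositions 2 and 3, followed by $\epsilon\to0$, give

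$$\mathcal R_1(M,0,\dots,0)\sim\mathcal R_{\rm all}(M,\dots,M)\sim\frac{\sigma^2}{(2N)!\,M}\Big(\frac{\log M}{\log\log M}\Big)^{2N}.$$

When all joints are read $M$ times, permutation symmetry gives $\mathcal R_1\ge\mathcal R_{\rm all}/N$. By the same symmetry, the part of $A$ that outputs joint 1 has variance $\operatorname{var}(A)/N$. This gives the matching upper bound. □
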